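\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Exact Conditions for Global Convergence of Conjecture-Based Learning in Single-Cell Random Access, with Extensions to Ad-hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su and van der Schaar showed that saturated random access nodes holding linear conjectures can sustain essentially every point of the single-cell throughput region as a locally stable equilibrium. This paper studies the same synchronous, noise-free learning algorithms and determines exactly which interior equilibria attract every initial condition. For best response learning, this happens if and only if every belief slope exceeds one and the equilibrium transmission probabilities satisfy $\sum_k p_k/(3-2p_k)\le1$. For gradient play with a stepsize below an explicit bound, the first condition alone is necessary and sufficient. Consequently, in a cell with at least three nodes, every positive point of the throughput region, including the Pareto boundary, can be learned from an arbitrary start. We then consider ad-hoc networks. On every interference graph, all positive points of the throughput region scaled by $1/2$ can be learned from an arbitrary start, and no larger factor works for all graphs. Among connected undirected graphs, only the complete ones allow every factor below one. Finally, on a strongly connected graph, a positive Pareto-optimal point is linearly stable exactly when the graph has a directed cycle of odd length.
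\end{abstract}

\section{Introduction}

Nodes that share a collision channel destroy each other's throughput when they optimize myopically. Su and van der Schaar \cite{SS} proposed a remedy based on conjectural equilibrium (CE) \cite{WH}. Each node $k$ believes that its chance of finding the channel free falls linearly, with slope $a_k$, as it transmits more often. It then repeatedly takes a best response or a gradient step against this belief. The main result of \cite{SS} is that suitable slopes make essentially any point of the single-cell throughput region a stable CE.

That guarantee is local: it applies to nodes that already start near the desired operating point. Convergence from an arbitrary start is established in \cite{SS} only under a contraction condition that excludes the Pareto boundary. For ad-hoc networks, even the local stability of the boundary is left to numerical tests. This paper addresses both gaps without changing the algorithms.

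The contributions are as follows. First, we give necessary and sufficient conditions for an interior single-cell CE $\bp^*$ to attract every initial condition. For best response learning they are
\[
a_k>1\quad\text{for all }k,\qquad\text{and}\qquad \sum_k\frac{p_k^*}{3-2p_k^*}\le1
\]
(Theorem \ref{th:main}). For gradient play with a small enough stepsize, only the first is needed (Theorem \ref{th:gp}). It follows that the main theorem of \cite{SS} holds globally for all positive throughput vectors that it covers (Theorem \ref{th:region}). In terms of the slopes, the sufficient condition $\sum_{i\ne k}1/a_i<1$ of \cite{SS} relaxes to $\min_ka_k>1$ and $\sum_k1/a_k\le52$, where $52$ cannot be replaced by $54$ (Corollary \ref{co:52}).

Second, we determine how much of this survives spatial reuse. For positive throughput vectors, the largest fraction of the throughput region that is globally learnable on every interference graph is exactly $1/2$ (Theorem \ref{th:half}). The single cell is the only connected undirected topology on which every fraction below one is globally learnable (Theorem \ref{th:clique}). We also give a graph criterion for the linear stability of the Pareto boundary in strongly connected networks (Theorem \ref{th:local}).

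Section II describes the model and earlier results. Section III treats the single cell, and Section IV treats ad-hoc networks. Section V gives examples, and Section VI concludes.

\section{System Description and Conjectural Equilibrium}

\subsection{System Model}

There are $K\ge2$ saturated nodes. Node $k$ transmits in each slot with probability $p_k$, and $\bp\in P=[0,1]^K$. Let $I_k$ be the set of other nodes that interfere with node $k$. The contention measure and the throughput of node $k$ are
\[
s_k(\bp)=\prod_{i\in I_k}(1-p_i),\qquad u_k(\bp)=p_ks_k(\bp).
\]
The throughput region is $\mathscr T=\{\bu(\bp):\bp\in P\}$. In a single cell, $I_k$ contains all nodes except $k$. Vector inequalities are entrywise, and $\rho$ denotes the spectral radius. We consider positive target throughputs, since a node whose target is zero can be removed from the network.

\subsection{Conjecture-Based Learning}

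After observing stage $t$, node $k$ conjectures that the action $x$ would give it the throughput $x[s_k(\bp^t)-a_k(x-p_k^t)]$, where $a_k>0$ is fixed. The two algorithms of \cite{SS} are
\begin{align}
\text{Algorithm 1 (best response):}\quad & p_k^{t+1}=\min\Big\{\frac{p_k^t}{2}+\frac{s_k(\bp^t)}{2a_k},\,1\Big\},\label{eq:br}\\
\text{Algorithm 2 (gradient play):}\quad & p_k^{t+1}=\Big[p_k^t+\gamma\big(s_k(\bp^t)-a_kp_k^t\big)\Big]_0^1,\label{eq:gp}
\end{align}
where $\gamma>0$ and $[\cdot]_0^1$ is the projection onto $[0,1]$. Their fixed points are the CE. A profile $\bp^*\in(0,1)^K$ is a CE for exactly one choice of slopes, namely
\begin{equation}\label{eq:a}
a_k=s_k(\bp^*)/p_k^*.
\end{equation}

\begin{definition}
A CE in $(0,1)^K$ is \emph{stable} if the Jacobian matrix of the update there has spectral radius less than one. A CE is \emph{globally attracting} if the iterates converge to it from every $\bp^0\in P$. A vector $\btau\in\mathscr T$ is \emph{globally learnable} if some choice of slopes has a globally attracting CE with throughput $\btau$.
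\end{definition}

\subsection{Existing Results}

The single-cell Pareto boundary is the image of the profiles with $\sum_kp_k=1$ \cite{MM}. By \cite[Theorem 7]{SS}, Pareto-inefficient points are achieved by stable CE, and so are positive Pareto-optimal points when $K\ge3$. Global convergence is proved in \cite[Theorems 3 and 5]{SS} under the condition
\begin{equation}\label{eq:old}
\sum_{i\ne k}1/a_i<1\quad\text{for all }k.
\end{equation}
The sequel \cite{SS2} obtains necessary and sufficient conditions for a different class of games, in which all users share one affine state and the update has a constant Jacobian. For random access it refers back to \cite{SS}. We know of no later improvement of (\ref{eq:old}).

For general interference graphs, the Pareto boundary is described in \cite{GS}. The Aloha games of \cite{JK,LCW,LCW2} use a different update, $p_k\leftarrow\min\{\tau_k/s_k,1\}$. In a single cell that update always has the collapsed state $\bp=\one$ as a fixed point, so it cannot converge globally to a positive target.

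Our proof draws on several known ideas. For many small nodes, the sum $X=\sum_kp_k$ formally follows the scalar Lasota--Wazewska map $X\mapsto(X+\Lambda e^{-X})/2$, for which local stability implies global stability \cite{BS}. For continuous maps of a compact interval, the absence of orbits of period two implies convergence \cite{Coppel}. Neither result applies to $K$ heterogeneous nodes. In their place we use an energy that depends on two consecutive iterates, in the spirit of \cite{MW}. The particular energy is the ``edge coupling'' of Litman \cite{Litman}, whose critical points are the fixed points and two-cycles of gradient descent. The estimates that turn it into a convergence proof for (\ref{eq:br}) are derived below.

\section{Global Convergence in a Single Cell}

\subsection{A Potential Function}

Put $\lambda_k=1/a_k$, $\Lambda=\sum_k\lambda_k$, $\Lambda_k=\Lambda-\lambda_k$ and $\pi_k=\lambda_k/\Lambda$. For a profile $\bp$, define
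\[
\varrho=\prod_k(1-p_k),\quad X=\sum_kp_k,\quad X_k=X-p_k,\quad S=\sum_k\lambda_ks_k,\quad G=\sum_k\frac{p_k}{3-2p_k}.
\]
We also write $b_k=1/(1-p_k)$, $\ell(x)=-\log(1-x)$ and $g(x)=(1-x)(3-2x)$.

We use the coordinates $w_k=a_kp_k$ and the inner product $\langle\mathbf x,\mathbf y\rangle=\sum_k\pi_kx_ky_k$, with norm $\|\cdot\|$. Note that $\|\one\|=1$. Since $\partial\varrho/\partial p_k=-s_k$, the function
\[
V(\bw)=\tfrac12\|\bw\|^2+\varrho/\Lambda
\]
has gradient $\bw-\bs$ and Hessian $I+M$ with respect to this inner product, where
\[
M_{kk}=0,\qquad M_{ki}=\lambda_i\prod_{j\ne i,k}(1-p_j)\quad(i\ne k).
\]
The matrix $M=M(\bp)$ is entrywise nonnegative and self-adjoint. For $\bp<\one$,
\begin{equation}\label{eq:M}
(M\bv)_k=\Lambda\varrho\, b_k\langle\mathbf b,\bv\rangle-\varrho\lambda_kb_k^2v_k.
\end{equation}
Let $T$ denote the map (\ref{eq:br}). If all $a_k>1$, the minimum in (\ref{eq:br}) is inactive, and $T$ is a gradient step:
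\begin{equation}\label{eq:T}
T:\ \bw\mapsto\tfrac12(\bw+\bs)=\bw-\tfrac12\nabla V(\bw),\qquad DT=\tfrac12(I-M).
\end{equation}

\subsection{Best Response Learning}

All lemmas in this subsection assume that $a_k>1$ for every $k$.

\subsubsection{Local Stability}

We first show that the CE is unique and locate the spectrum there.

\begin{lemma}\label{lm:local}
$T$ has exactly one fixed point $\bp^*$, and $\bp^*\in(0,1)^K$. The matrix $M(\bp^*)$ has one positive eigenvalue $\mu$, and its other eigenvalues lie in $(-1,0)$. Moreover, $\mu-3$ has the sign of $G(\bp^*)-1$. Hence $\bp^*$ is stable if and only if $G(\bp^*)<1$.
\end{lemma}

\emph{Proof}: At a fixed point, $p_k=\lambda_ks_k<1$ for all $k$. Therefore $0<p_k<s_k\le1-p_i$ for $i\ne k$, and $\lambda_k\varrho=p_k(1-p_k)$. With $x_k=\lambda_kb_kv_k$, formula (\ref{eq:M}) gives
\[
\frac{\Lambda}{\varrho}\langle\bv,(I+M)\bv\rangle=\Big(\sum_kx_k\Big)^2+\sum_k\frac{1-2p_k}{p_k}x_k^2 .
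\]
This form is positive definite if all $p_k<1/2$. Otherwise exactly one coordinate, say $p_1$, is at least $1/2$. Put $o_k=p_k/(1-p_k)$ and $o=\sum_{k\ge2}o_k$. Then $o\le1/s_1-1<1/p_1-1\le1$, and
\[
1+\sum_{k\ge2}\frac{p_k}{1-2p_k}=1+\sum_{k\ge2}\frac{o_k}{1-o_k}\le\frac1{1-o}.
\]
The Cauchy--Schwarz inequality, applied to $x_1=\sum_kx_k-\sum_{k\ge2}x_k$, yields
\[
\Big(\sum_kx_k\Big)^2+\sum_{k\ge2}\frac{1-2p_k}{p_k}x_k^2\ge(1-o)x_1^2 .
\]
Since $1-o>(2p_1-1)/p_1$, the form is again positive definite.

Thus every fixed point is interior and has $\det(I-DT)>0$. Since $T$ maps $P$ into itself, the Brouwer degree of $\mathrm{id}-T$ on the interior of $P$ is one. So there is exactly one fixed point.

By (\ref{eq:M}), $M$ is a rank-one perturbation of a negative definite operator. All its eigenvalues except the Perron eigenvalue $\mu$ are therefore negative. Finally, $M_{ki}=p_i^*/(1-p_k^*)$ for $i\ne k$. The positive vector $v_k=1/(3-2p_k^*)$ satisfies $(M\bv)_k-3v_k=(G(\bp^*)-1)/(1-p_k^*)$, which determines the sign of $\mu-3$. $\blacksquare$

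\subsubsection{Global Convergence}

The next theorem is the main result.

\begin{theorem}\label{th:main}
In a single cell, let $\bp^*\in(0,1)^K$ and let the slopes be given by (\ref{eq:a}). Then $\bp^*$ is globally attracting for Algorithm 1 if and only if
\begin{equation}\label{eq:main}
a_k>1\quad\text{for all }k,\qquad\text{and}\qquad\sum_{k=1}^K\frac{p_k^*}{3-2p_k^*}\le1 .
\end{equation}
\end{theorem}

A step of (\ref{eq:T}) decreases $V$ if $\rho(M)<3$ along the step, but (\ref{eq:main}) does not guarantee this away from $\bp^*$. We show that if it fails in the long run, then all transmission probabilities are small (Lemma \ref{lm:dich}). In that regime, under (\ref{eq:main}), every trajectory approaches the points of period at most two (Lemmas \ref{lm:est} and \ref{lm:two}), and there is no orbit of period two (Lemma \ref{lm:nocycle}). The numerical constants come from evaluating elementary functions, with rounding in the safe direction.

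Let $\cA=\bigcap_{t\ge0}T^t(P)$, and let $\cC$ be its convex hull. The sets $T^t(P)$ are compact and nested. Hence $T(\cA)=\cA$, the set $\cA$ contains all periodic points, and the distance from any trajectory to $\cA$ tends to zero. Each $\bp\in\cA$ has a sequence of predecessors $\bp^{-1},\bp^{-2},\ldots$ in $\cA$, and (\ref{eq:T}) gives
\[
w_k=\sum_{j\ge1}2^{-j}s_k(\bp^{-j}).
\]
This shows first that $p_k\le\lambda_k<1$ on $\cA$, and then that $p_k>0$ on $\cA$. Let $\hat p<1$ be the largest coordinate of any point of $\cA$. On $\cC$ we have $\varrho\le s_k\le\varrho/(1-\hat p)$, and consequently
\begin{equation}\label{eq:ratio}
s_i\ge(1-\hat p)s_k,\qquad w_i\ge(1-\hat p)w_k\qquad\text{on $\cC$, for all }i,k.
\end{equation}

\begin{lemma}\label{lm:S}
If $\Lambda\ge3$, then $S\le(\Lambda+1)e^{-X}$ on $P$. If $\Lambda_k\ge3$, then $(M\one)_k\le(\Lambda_k+1)e^{-X_k}$ on $P$.
\end{lemma}

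\emph{Proof}: By continuity we may assume $\bp<\one$. Then
\[
\frac S\Lambda=\varrho\Big(1+\sum_k\frac{\pi_kp_k}{1-p_k}\Big)\le\prod_k\big(1-(1-\pi_k)p_k\big).
\]
Let $h(x)=\log(1-x)+x/(1-x)=\sum_{j\ge2}(1-1/j)x^j$. The inequality $y\le e^{y-1}$, with $y=1/(1-\pi_k)-p_k$, bounds the $k$th factor by $e^{h(\pi_k)-p_k}$. Since $\pi_k\le1/\Lambda$ and $h(x)/x$ increases, $\sum_kh(\pi_k)\le\Lambda h(1/\Lambda)$.

The quantity $\Lambda(e^{\Lambda h(1/\Lambda)}-1)$ is a power series in $1/\Lambda$ with nonnegative coefficients. It is thus at most its value at $\Lambda=3$, which is $\frac89e^{3/2}-3<1$. This proves the first claim. The second is the first applied to the cell without node $k$. $\blacksquare$

\begin{lemma}\label{lm:dich}
At least one of the following holds: (A) $\rho(M)<3$ everywhere on $\cC$; (B) $\Lambda>12.2$ and $\hat p<1/5$.
\end{lemma}

\emph{Proof}: Suppose that (A) fails. For $0<x<1$, put $c=\ell(x)/x>1$ and
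\[
L(x,n)=\frac{1+\log\big(c(1-x)n\big)}{2c},\qquad C(x,n)=(n+1)e^{-L(x,n)}.
\]
Both functions increase in $n\ge1$. We derive two implications and then alternate between them.

\emph{From a bound on $\hat p$ to a bound on $\Lambda$.} Suppose $\hat p\le x$. On $\cA$ we have $s_i\ge\varrho\ge(1-x)e^{-cX_k}$ for all $i,k$. Therefore
\[
X_k\circ T\ge\tfrac12\big(X_k+\Lambda_k(1-x)e^{-cX_k}\big)\ge L(x,\Lambda_k),
\]
where the last step minimizes over $X_k\in\mathbb R$. Since $T(\cA)=\cA$,
\begin{equation}\label{eq:Xk}
X_k\ge L(x,\Lambda_k)\quad\text{on }\cC.
\end{equation}
The $k$th row sum of $M$ is at most $\Lambda_k$. If $\Lambda_k\ge3$, Lemma \ref{lm:S} also bounds it by $C(x,\Lambda_k)$ on $\cC$. Since (A) fails, we obtain, for $n\ge3$,
\begin{equation}\label{eq:imp1}
\hat p\le x\ \text{ and }\ C(x,n)<3\quad\Longrightarrow\quad\Lambda>n.
\end{equation}

\emph{From a bound on $\Lambda$ to a bound on $\hat p$.} Fix $k$ and $\bp\in\cA$ with $T(\bp)_k=\hat p$. Then $2\hat p\le p_k+e^{-X_k}$. In particular $X_k\le\log(1/\hat p)$. By (\ref{eq:ratio}), $X_k\ge\Lambda_k(1-\hat p)w_k\ge\Lambda_k(1-\hat p)p_k$. So for $0<m\le\Lambda_k$,
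\[
2\hat p\le\frac{X_k}{m(1-\hat p)}+e^{-X_k}.
\]
The right side is convex in $X_k$. If $y\le X_k$, the inequality therefore holds at an endpoint of $[y,\log(1/\hat p)]$. That is,
\begin{equation}\label{eq:imp2}
m\le F_1(\hat p):=\frac{\log(1/\hat p)}{\hat p(1-\hat p)}\qquad\text{or}\qquad2\hat p\le F_2(\hat p):=\frac{y}{m(1-\hat p)}+e^{-y}.
\end{equation}
The function $F_1$ decreases on $(0,1)$. If $0\le y/m\le1/3$, then $F_2(x)-2x$ decreases on $(0,0.58]$.

\emph{The first bound.} Keep this $k$, and suppose $\Lambda_k<9/4$. Then $\sum_i\lambda_i/(3+\lambda_i)<1/4+3/4=1$. The vector $v_i=1/(3+\lambda_i)$ then satisfies $M\bv<3\bv$ on all of $P$, which implies (A). Hence $\Lambda_k\ge9/4$. Since $F_1(0.58)<2.24$, the alternative (\ref{eq:imp2}) with $m=9/4$ and $y=0$ gives $\hat p<0.58$.

\emph{Iteration.} Read the rows of the following table in order, with $m=n-1$. In each row, $y\le L(x,m)$ and $y/m\le1/3$.
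\begin{center}
\begin{tabular}{|c|c|c||c|c|c|c|}
\hline
$x$ & $n$ & $C(x,n)\le$ & $y$ & $x'$ & $F_1(x')\le$ & $F_2(x')\le$\\
\hline
0.58 & 5 & 2.930 & 0.642 & 0.4 & 3.82 & 0.7938\\
0.4 & 8 & 2.992 & 1.049 & 0.28 & 6.32 & 0.5585\\
0.28 & 10.5 & 2.963 & 1.313 & 0.225 & 8.56 & 0.4474\\
0.225 & 12.2 & 2.982 & 1.450 & 0.2 & 10.06 & 0.3965\\
\hline
\end{tabular}
\end{center}
Given $\hat p<x$, implication (\ref{eq:imp1}) yields $\Lambda>n$. Thus $\Lambda_k>m$, and $X_k\ge y$ by (\ref{eq:Xk}). Each row has $F_1(x')<m$ and $F_2(x')<2x'$, so (\ref{eq:imp2}) forces $\hat p<x'$. The last row gives (B). $\blacksquare$

Let $Q$ be the orthogonal projection onto the complement of $\one$. The next lemma says that, in case (B) with $\Lambda\le61$, the vector $\one$ is nearly an eigenvector of $M$ with eigenvalue above one.

\begin{lemma}\label{lm:est}
Suppose that (B) holds and $\Lambda\le61$. At every point of $\cC$, and for all nonzero $\bv\perp\one$,
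\begin{equation}\label{eq:est}
\langle\one,M\one\rangle>1.18,\qquad\|QM\one\|<0.17,\qquad-0.3\|\bv\|^2<\langle\bv,M\bv\rangle<\|\bv\|^2 .
\end{equation}
\end{lemma}

\emph{Proof}: On $\cC$ we have $1\le b_k\le5/4$. By (\ref{eq:ratio}), $w_k$ and $s_k$ lie within a factor $5/4$ of their $\pi$-means, which are $X/\Lambda$ and $S/\Lambda$. Put $\bar p=\sum_k\pi_kp_k\le X/\Lambda$. Then $\sum_kp_k^2=\sum_k\lambda_kw_kp_k\le\frac54X\bar p$. Since $\ell(x)\le x+0.58x^2$ on $[0,1/5]$, we get $\varrho\ge e^{-X-0.725X\bar p}$. Hence, for $j=1,2$,
\[
\varrho e^{j\bar p}\ge e^{-X}-\frac1\Lambda(0.725X-j)_+Xe^{-X}.
\]
The function $(0.725X-j)_+Xe^{-X}$ is largest at the larger root of $0.725X^2-(1.45+j)X+j=0$. The roots are $2.904\ldots$ and $4.082\ldots$, and the maxima are below $0.18$ and $0.067$, respectively.

By Jensen's inequality, $S=\Lambda\varrho\sum_k\pi_kb_k\ge\Lambda\varrho e^{\bar p}$. Using $b_ib_k\ge b_i+b_k-1$ and $2b_k-1\ge e^{2p_k}$, we also have
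\[
\langle\one,M\one\rangle=\Lambda\varrho\sum_{k}\sum_{i\ne k}\pi_i\pi_kb_ib_k\ge\Lambda\varrho\sum_k\pi_k(1-\pi_k)(2b_k-1)\ge(\Lambda-1)\varrho e^{2\bar p}.
\]
Therefore
\begin{equation}\label{eq:low}
S\ge\Lambda e^{-X}-0.18,\qquad\langle\one,M\one\rangle\ge(\Lambda-1)e^{-X}-0.067 .
\end{equation}

\emph{First inequality.} We have $X\circ T=(X+S)/2$ and $X+\Lambda e^{-X}\ge1+\log\Lambda$. So on $\cA$, and hence on $\cC$,
\[
X\ge\xi:=\tfrac12(\log\Lambda+0.82)>1.66 .
\]
Let $U$ be the maximum of $X$ on $\cA$, and let $f(x)=\frac12(x+(\Lambda+1)e^{-x})$. By Lemma \ref{lm:S} and the convexity of $f$, either $U\le f(U)$ or $U\le f(\xi)$. In the first case, $(\Lambda-1)e^{-U}\ge\frac{11}{13}U>1.25$. In the second case,
\[
\log(\Lambda-1)-U\ge\log(\Lambda-1)-\frac{\log\Lambda+0.82}{4}-\frac{e^{-0.41}}2\big(\Lambda^{1/2}+\Lambda^{-1/2}\big).
\]
The right side is concave in $\log\Lambda$. It exceeds $0.32$ at $\Lambda=12$ and $0.227$ at $\Lambda=61$, while $\log1.25<0.224$. So $(\Lambda-1)e^{-U}>1.25$ in both cases, and (\ref{eq:low}) gives the first inequality.

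\emph{Second inequality.} By (\ref{eq:M}), $(M\one)_k-S=b_k\lambda_k(Sw_k-s_k)$. Moreover,
\[
0\le\frac S\Lambda\Big(\frac45X-\frac54\Big)\le Sw_k-s_k\le\frac S\Lambda\Big(\frac54X-\frac45\Big).
\]
Lemma \ref{lm:S} now gives
\[
0\le(M\one)_k-S\le\frac{13}{12}\Big(\frac{25}{16}X-1\Big)e^{-X}\le\frac{13}{12}\cdot\frac{25}{16}e^{-41/25}<0.33 .
\]
The entries of $M\one$ lie in an interval of length $0.33$, so $\|QM\one\|\le0.165$.

\emph{Third inequality.} For $\bv\perp\one$ we have $|\langle\mathbf b,\bv\rangle|\le\|\bv\|/8$. Also $\Lambda\varrho<64$ and $\varrho\lambda_kb_k^2\le\frac{25}{16}e^{-1.66}<0.3$. The claim follows from (\ref{eq:M}). $\blacksquare$

\begin{lemma}\label{lm:two}
Suppose that (B) holds and $\Lambda\le61$. Then $\bw^{t+2}-\bw^t\to0$ along every trajectory.
\end{lemma}

\emph{Proof}: By compactness, (\ref{eq:est}) holds on a convex neighborhood of $\cC$. The trajectory stays in this neighborhood from some time $t_0$ on. For $t\ge t_0$, put $\Delta_t=\bw^{t+2}-\bw^t$, and consider the bounded sequence (cf.\ \cite{Litman})
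\[
E_t=V(\bw^t)+V(\bw^{t+1})-\|\bw^{t+1}-\bw^t\|^2 .
\]
Expand $V(\bw^{t+2})$ around $\bw^t$, and use $\nabla V(\bw^t)=-2(\bw^{t+1}-\bw^t)$. The first-order terms in $E_{t+1}-E_t$ cancel. Together with (\ref{eq:T}), this gives
\[
E_{t+1}-E_t=\tfrac12\langle\Delta_t,(M_t'-I)\Delta_t\rangle,\qquad\Delta_{t+1}=\tfrac12(I-M_t'')\Delta_t .
\]
Here $M_t'$ and $M_t''$ are the averages of $M$ over $\bw^t+r\Delta_t$, $0\le r\le1$, with densities $2(1-r)$ and $1$. Both averages satisfy (\ref{eq:est}).

Write $\Delta_t=\alpha_t\one+\bv_t$ with $\bv_t\perp\one$. The second identity gives $\|\bv_{t+1}\|\le0.65\|\bv_t\|+0.35\,|\alpha_t|/4$. By convexity, $\|\bv_{t+1}\|^2\le0.65\|\bv_t\|^2+0.35\,\alpha_t^2/16$. Summing, we obtain
\[
\sum_{t=t_0}^{t_1}\|\bv_t\|^2\le\frac{\|\bv_{t_0}\|^2}{0.35}+\frac1{16}\sum_{t=t_0}^{t_1}\alpha_t^2 .
\]
The first identity gives
\[
2(E_{t+1}-E_t)\ge0.18\alpha_t^2-0.34|\alpha_t|\|\bv_t\|-1.3\|\bv_t\|^2\ge0.1375\alpha_t^2-1.98\|\bv_t\|^2 .
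\]
Since $1.98/16<0.1375$ and $E_t$ is bounded, $\sum_t\alpha_t^2$ is finite. Then $\sum_t\|\bv_t\|^2$ is finite too, so $\Delta_t\to0$. $\blacksquare$

\begin{lemma}\label{lm:nocycle}
If $\hat p<1/5$ and $G(\bp^*)\le1$, then $T$ has no orbit of period two.
\end{lemma}

\emph{Proof}: Suppose that $T$ exchanges $\mathbf m-\mathbf h$ and $\mathbf m+\mathbf h$, where $\mathbf h\ne0$. Both points lie in $\cA$, so $m_k<1/5$. Choose the sign of $\mathbf h$ so that $\varrho(\mathbf m\mp\mathbf h)=\sigma(1\pm z)$ with $0\le z<1$. The cycle equations are $m_k\pm3h_k=\lambda_ks_k(\mathbf m\mp\mathbf h)$. Multiplying them by $1-m_k\pm h_k$, then adding and subtracting, we get
\begin{equation}\label{eq:cyc}
m_k(1-m_k)+3h_k^2=\lambda_k\sigma,\qquad h_k(3-2m_k)=\lambda_k\sigma z .
\end{equation}
Hence $z>0$ and $0<h_k<m_k/3$, and so $\lambda_k\sigma\le m_k(3-2m_k)/3$. Define
\[
\eta_k=\frac{h_k}{1-m_k}=\frac{\lambda_k\sigma z}{g(m_k)}\le\frac{z\,m_k}{3(1-m_k)}\le\frac z{12},\qquad\nu=\frac1z\sum_k\eta_k,\qquad Y=\sum_k\ell(m_k).
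\]

\emph{Step 1: an upper bound on $\sigma$.} The ratio of the two values of $\varrho$ gives $\artanh z=\sum_k\artanh\eta_k$. Let $\phi(z)=\artanh(z)/z-1=\sum_{j\ge1}z^{2j}/(2j+1)$. Then $1+\phi(z)\le\nu(1+\phi(z/12))$. Since $\phi(z/12)\le\phi(z)/144$ and $\phi(1/12)<1/400$,
\begin{equation}\label{eq:nu}
\nu-1\ge0.99\,\phi(z)\ge0.33z^2>0 .
\end{equation}
On $[0,1/5]$ we have $\ell(x)\ge0.89x/(1-x)$, so $Y\ge2.67\nu$. The product of the two values of $\varrho$ gives $\sigma^2(1-z^2)\le e^{-2Y}$. Comparing power series shows that $-\frac12\log(1-z^2)\le\frac32\phi(z)$. Therefore
\begin{equation}\label{eq:sig}
\log\sigma\le1.52(\nu-1)-Y .
\end{equation}
In particular $\sigma<e^{-2.67}<0.07$, and then $m_k<0.08$ by (\ref{eq:cyc}).

\emph{Step 2: comparison with the CE.} Let $\varrho^*=\varrho(\bp^*)$ and $\kappa=\sigma/\varrho^*$. Recall that $p_k^*(1-p_k^*)=\lambda_k\varrho^*$. Thus
\[
\sum_k\frac{\lambda_k\varrho^*}{g(p_k^*)}=G(\bp^*)\le1,\qquad\sum_k\frac{\lambda_k\sigma}{g(m_k)}=\nu .
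\]
So some $k$ satisfies $\kappa\,g(p_k^*)/g(m_k)\ge\nu$. If $m_k\le p_k^*$, then $\kappa\ge\nu$, because $g$ decreases. Otherwise $p_k^*<m_k<0.08$. The function $x(1-x)g(x)^6$ increases on $(0,0.08]$, since $1/x-7/(1-x)-12/(3-2x)>0$ there. Hence
\[
\Big(\frac{g(p_k^*)}{g(m_k)}\Big)^6\le\frac{m_k(1-m_k)}{p_k^*(1-p_k^*)}\le\kappa .
\]
In both cases $\kappa\ge\nu^{6/7}>1$.

\emph{Step 3: contradiction.} For every $k$, equation (\ref{eq:cyc}) and Step 1 give $3h_k^2\le0.03z^2\lambda_k\sigma$. By (\ref{eq:nu}), $(1-0.03z^2)^4\nu\ge(1-0.12z^2)(1+0.33z^2)\ge1$. Therefore
\[
m_k(1-m_k)\ge\nu^{-1/4}\kappa\,p_k^*(1-p_k^*)\ge\nu^{3/5}p_k^*(1-p_k^*).
\]
Both $m_k$ and $p_k^*$ are below $1/5$, so $m_k>p_k^*$. Since $\ell(x)/(x(1-x))$ increases, $\ell(m_k)\ge\nu^{3/5}\ell(p_k^*)$. Summing over $k$ gives $-\log\varrho^*\le\nu^{-3/5}Y$. Now (\ref{eq:sig}), $Y\ge2.67\nu$ and $\nu^{2/5}\le1+\frac25(\nu-1)$ imply
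\[
\log\kappa\le1.52(\nu-1)-2.67(\nu-\nu^{2/5})\le(1.52-1.602)(\nu-1)<0 .
\]
This contradicts $\kappa>1$. $\blacksquare$

\emph{Proof of Theorem \ref{th:main}}: Assume (\ref{eq:main}). By Lemma \ref{lm:local}, $\bp^*$ is the only fixed point. We consider the two cases of Lemma \ref{lm:dich}.

In case (A), there is $\epsilon>0$ such that $\rho(M)\le3-\epsilon$ on a convex neighborhood of $\cC$. Every trajectory eventually stays in this neighborhood. From then on, Taylor's formula gives
\[
V(\bw^{t+1})\le V(\bw^t)-\frac\epsilon2\|\bw^{t+1}-\bw^t\|^2 .
\]
The steps tend to zero, so every accumulation point is fixed by $T$. Hence $\bp^t\to\bp^*$.

In case (B), all $p_k^*<1/5$. On $[0,1/5]$, both $x(1-x)$ and $\ell(x)$ are at most $x+\frac23x^2\le3x/(3-2x)$. Since $G(\bp^*)\le1$,
\[
\Lambda=\frac{\sum_kp_k^*(1-p_k^*)}{\varrho(\bp^*)}\le3e^3<61 .
\]
By Lemma \ref{lm:two}, every accumulation point of a trajectory is fixed by $T^2$. By Lemma \ref{lm:nocycle}, it equals $\bp^*$. This proves sufficiency.

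For necessity, suppose first that $a_k\le1$ for some $k$. Then the profile with $p_k=1$ and all other coordinates zero is a second fixed point.

Suppose next that all $a_k>1$ and $G(\bp^*)>1$. By Lemma \ref{lm:local}, $DT(\bp^*)$ has one eigenvalue below $-1$, and the others lie in $(1/2,1)$. Thus $\det(I-DT(\bp^*)^2)<0$. All fixed points of $T^2$ lie in $\cA\subset(0,1)^K$, so $\mathrm{id}-T^2$ has degree one. Hence $T^2$ has a fixed point other than $\bp^*$, and its trajectory does not converge to $\bp^*$. $\blacksquare$

\begin{remark}
When all slopes exceed one, a stable CE is automatically globally attracting. Global convergence also holds at $G(\bp^*)=1$, where the linearization is inconclusive.
\end{remark}

The following condition can be checked without computing the CE.

\begin{corollary}\label{co:52}
If $a_k>1$ for all $k$ and $\sum_k1/a_k\le52$, then Algorithm 1 converges to the unique CE from every initial value. In particular, $\min_ka_k>1$ suffices in any cell with at most $52$ nodes.
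\end{corollary}

\emph{Proof}: Suppose $G(\bp^*)>1$. Then $\rho(M(\bp^*))>3$, so (B) holds and $p_k^*<1/5$. We use the bound
\[
\ell(x)\ge x+\frac{x^2}2=\Big(3-\frac x2-x^2\Big)\frac{x}{3-2x}.
\]
It gives $p_k^*(1-p_k^*)\le\varrho(\bp^*)<e^{-2.86}$, and hence $p_k^*<0.062$. Applying it again gives $\varrho(\bp^*)<e^{-2.965}$. Since $g(p_k^*)>2.69$,
\[
1<G(\bp^*)=\sum_k\frac{\lambda_k\varrho(\bp^*)}{g(p_k^*)}<\frac{\Lambda e^{-2.965}}{2.69}<\frac\Lambda{52},
\]
a contradiction. So Theorem \ref{th:main} applies. $\blacksquare$

\subsection{Gradient Play Learning}

A small stepsize removes the second condition in (\ref{eq:main}).

\begin{theorem}\label{th:gp}
In a single cell, let $\bp^*\in(0,1)^K$, let the slopes be given by (\ref{eq:a}), and let
\begin{equation}\label{eq:gamma}
0<\gamma<2/B,\qquad B=\max_ka_k+K-1 .
\end{equation}
Then $\bp^*$ is globally attracting for Algorithm 2 if and only if $a_k>1$ for all $k$. In that case it is also stable.
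\end{theorem}

\emph{Proof}: If $a_k\le1$, the $k$th unit vector is a second fixed point. Assume that all $a_k>1$. Update (\ref{eq:gp}) is the Euclidean projected gradient step for $W(\bp)=\frac12\sum_ka_kp_k^2+\varrho(\bp)$. The Hessian of $W$ is entrywise nonnegative with row sums at most $B$. The projection inequality and Taylor's formula give
\[
W(\bp^{t+1})\le W(\bp^t)-\Big(\frac1\gamma-\frac B2\Big)\sum_k(p_k^{t+1}-p_k^t)^2 .
\]
So every accumulation point is a fixed point. At a fixed point, $p_k=1$ would require $s_k\ge a_k>1$. Hence all $s_k>0$, which also excludes $p_k=0$. The fixed point is thus interior, and it equals $\bp^*$ by Lemma \ref{lm:local}.

Since $W=\Lambda V$, the same lemma shows that the Hessian of $W$ at $\bp^*$ has its eigenvalues in $(0,B]$. This gives stability. $\blacksquare$

\subsection{Global Stability of the Throughput Region}

We can now strengthen \cite[Theorem 7]{SS} from local to global convergence.

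\begin{theorem}\label{th:region}
Let $\btau>0$ belong to the single-cell throughput region. If $K=2$, assume that $\btau$ is Pareto-inefficient. Then there are slopes for which Algorithm 1, and Algorithm 2 under (\ref{eq:gamma}), converge geometrically from every initial value to a CE with throughput $\btau$. If $K=2$, no positive Pareto-optimal point is globally learnable.
\end{theorem}

\emph{Proof}: Let $\bu(\bq)=\btau$, so that $\bq\in(0,1)^K$. Put $o_k=q_k/(1-q_k)$ and $p_k(z)=zo_k/(1+zo_k)$ for $z>0$. Then
\[
u_k(\bp(z))=o_k\Phi(z),\qquad\Phi(z)=\frac z{\prod_i(1+zo_i)},\qquad\frac{z\Phi'(z)}{\Phi(z)}=1-\sum_kp_k(z).
\]
So $\Phi$ increases from zero to its unique maximum, which is attained where $\sum_kp_k(z)=1$. It takes the value $\Phi(1)$ on the way. This gives $\bp^*>0$ with $\bu(\bp^*)=\btau$ and $\sum_kp_k^*\le1$. Now
\[
s_k(\bp^*)\ge1-\sum_{i\ne k}p_i^*\ge p_k^* .
\]
The first inequality is strict if $K\ge3$. The second is strict if $\btau$ is Pareto-inefficient, by \cite{MM}. Hence all $a_k>1$. Also $G(\bp^*)<\sum_kp_k^*\le1$. By Lemma \ref{lm:local} and Theorems \ref{th:main} and \ref{th:gp}, $\bp^*$ is stable and globally attracting, so the convergence is geometric.

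If $K=2$ and $\btau$ is Pareto-optimal, then $z=1$ must maximize $\Phi$. So every $\bq$ with throughput $\btau$ has $q_1+q_2=1$. Its slopes are $a_1=a_2=1$, and $(1,0)$ is another fixed point. $\blacksquare$

\section{Extensions to Ad-hoc Networks}

Now let the sets $I_k$ be arbitrary. The interference graph has an arc from $i$ to $k$ when $i\in I_k$. It is undirected if this relation is symmetric. Let $A_{ki}=1$ for $i\in I_k$, and $A_{ki}=0$ otherwise.

Throughout this section, Algorithm 2 uses a stepsize $\gamma<1/B$, with $B$ as in (\ref{eq:gamma}), and every statement applies to both algorithms. Both have the form
\begin{equation}\label{eq:both}
\bp\mapsto\big[(I-\Gamma)\bp+\Gamma\diag(\lambda_k)\,\bs(\bp)\big]_0^1,
\end{equation}
where $\Gamma=I/2$ or $\Gamma=\gamma\diag(a_k)$. The diagonal entries $\Gamma_k$ lie in $(0,1)$.

\subsection{Local Stability of the Throughput Region}

For $\bp\in(0,1)^K$, let $N(\bp)=A\diag\big(p_i/(1-p_i)\big)$. The derivative of $\log\bu$ with respect to $\log\bp$ is $I-N$. At an interior CE, the Jacobian of (\ref{eq:both}) is similar, through $\diag(p_k)$, to
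\begin{equation}\label{eq:J}
J=I-\Gamma(I+N).
\end{equation}
The next lemma uses the fixed-point map of the Aloha game \cite{JK,LCW}.

\begin{lemma}\label{lm:scale}
Let $\bq\in P$, $0<\theta<1$ and $0<\btau\le\theta\bu(\bq)$. Then there is $\bp$ with $0<\bp\le\theta\bq$, $\bu(\bp)=\btau$, and $N(\bp)\bv<\bv$ for some $\bv>0$.
\end{lemma}

\emph{Proof}: The map $\mathbf x\mapsto(\tau_k/s_k(\mathbf x))_k$ is continuous on the box $[0,\theta\bq]$ and sends it into itself. Let $\bp$ be a fixed point, and put $v_k=\log(q_k/p_k)>0$. Since $\log u_k$ is concave in $\log\bp$,
\[
0<\log u_k(\bq)-\log u_k(\bp)\le v_k-(N(\bp)\bv)_k.\quad\blacksquare
\]

\begin{theorem}\label{th:local}
On every interference graph, each positive $\btau\in\theta\mathscr T$ with $0<\theta<1$ is achieved by a stable CE. If the graph is strongly connected, each positive Pareto-optimal $\btau$ is achieved by a unique profile. This profile is a stable CE if and only if the graph has a directed cycle of odd length.
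\end{theorem}

\emph{Proof}: Suppose $N\bv\le r\bv$ with $\bv>0$. By the weighted Gersgorin theorem, the eigenvalues of (\ref{eq:J}) lie in the discs with centers $1-\Gamma_k$ and radii $r\Gamma_k$. For $r<1$, these discs lie in the open unit disc. So Lemma \ref{lm:scale} gives the first claim.

Now let the graph be strongly connected, and let $\bu(\bp)=\btau>0$ be Pareto-optimal. Then $\bp\in(0,1)^K$ and $N=N(\bp)$ is irreducible. Let $\bv>0$ be its right Perron vector. If $\rho(N)\ne1$, a small change of $\log\bp$ along $\bv$ or $-\bv$ increases all throughputs. Hence $\rho(N)=1$.

Let $\boldsymbol\omega>0$ be the left Perron vector. Then $\bp$ is a critical point of $\sum_k\omega_k\log u_k$, the objective used in \cite{GS}. This function is strictly concave in $\bp$, so no other profile has throughput $\btau$.

For $r=1$, the discs above meet the unit circle only at $1$. Thus $\bp$ is stable unless $1$ is an eigenvalue of $J$, that is, unless $-1$ is an eigenvalue of $N$. By the Perron--Frobenius theorem \cite{HJ}, this occurs exactly when the period of $N$ is even. Equivalently, all directed cycles have even length. $\blacksquare$

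\begin{remark}
For a connected undirected graph, the positive part of the Pareto boundary is stable exactly when the graph is not bipartite. In the bipartite case the spectral radius equals one. The isolated pair of nodes noted in the simulations of \cite{SS} is the smallest example.
\end{remark}

\subsection{Global Convergence}

Both negative results below rest on one observation. Suppose that the graph is connected and undirected, and that $a_c\le1$ for some node $c$. The set of profiles with $p_c=1$ and $p_i=0$ for all $i\in I_c$ is then invariant under (\ref{eq:both}). The neighbors of $c$ have zero throughput on this set. By (\ref{eq:a}), a vector $\btau>0$ is therefore not globally learnable if
\begin{equation}\label{eq:trap}
s_c(\bp)\le p_c\quad\text{for every $\bp$ with }\bu(\bp)=\btau .
\end{equation}

\begin{theorem}\label{th:half}
On every interference graph, every positive $\btau\in\frac12\mathscr T$ is globally learnable. For each $\theta\in(1/2,1)$, there are an undirected star and a positive $\btau\in\theta\mathscr T$ that is not globally learnable.
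\end{theorem}

\emph{Proof}: Apply Lemma \ref{lm:scale} to the targets $2\theta\btau$, let $\theta\uparrow1$, and take a limit point $\bq$ of the resulting profiles. Each of these profiles has $\rho(A\diag(p_i))\le\rho(N(\bp))<1$. Hence $\bu(\bq)=2\btau$ and $\rho(A\diag(q_i))\le1$.

Apply the lemma again, with $\theta=1/2$, to get $\bp^*\le\bq/2$ with $\bu(\bp^*)=\btau$. Since $(1-x/2)^2\ge1-x$, we have $s_k(\bp^*)^2\ge s_k(\bq)$. The slopes of $\bp^*$ therefore satisfy
\[
\lambda_k=\frac{\tau_k}{s_k(\bp^*)^2}\le\frac{\tau_k}{s_k(\bq)}=\frac{q_k}2 .
\]
So $R=\diag(\lambda_k)A$ has $\rho(R)\le1/2$. The vector $\bv=\sum_{j\ge0}(\frac32R)^j\one$ is positive and satisfies $R\bv\le\frac23\bv$. We also have $|\bs(\bp)-\bs(\bp')|\le A|\bp-\bp'|$ entrywise on $P$. Thus (\ref{eq:both}) is a contraction in the norm $\max_k|x_k|/v_k$, with factor $1-\min_k\Gamma_k/3$. This proves the first claim.

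For the second, take a star with center $c$ and $d$ leaves, and let $\btau=\theta\bu(\epsilon\one)$. Any profile with throughput $\btau$ has $p_i\ge\tau_i=\theta\epsilon(1-\epsilon)$ at each leaf. Hence
\[
\frac{p_c}{s_c}=\frac{\tau_c}{s_c^2}\ge\theta\epsilon\left[\frac{1-\epsilon}{\big(1-\theta\epsilon(1-\epsilon)\big)^2}\right]^d .
\]
The bracket equals $1+(2\theta-1)\epsilon+O(\epsilon^2)$. Fix $\epsilon>0$ so that it exceeds one. Then (\ref{eq:trap}) holds for large $d$. $\blacksquare$

\begin{theorem}\label{th:clique}
Let the interference graph be connected and undirected. All positive points of $\bigcup_{0<\theta<1}\theta\mathscr T$ are globally learnable if and only if the graph is complete.
\end{theorem}

\emph{Proof}: These points are Pareto-inefficient, so Theorem \ref{th:region} covers the complete graph.

A connected graph that is not complete has a node $c$ with two nonadjacent neighbors $i$ and $j$. Let $\bq^\epsilon$ have $q_c=1/3$, $q_i=q_j=1/2$, and all other coordinates equal to $\epsilon$. Put $\btau^\epsilon=(1-\epsilon)\bu(\bq^\epsilon)$. Take any profiles $\bp^\epsilon$ with these throughputs, and let $\bp$ be a limit point as $\epsilon\to0$. Then
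\[
\frac1{108}=u_c(\bp)u_i(\bp)u_j(\bp)\le p_c(1-p_c)^2\cdot p_i(1-p_i)\cdot p_j(1-p_j)\le\frac4{27}\cdot\frac14\cdot\frac14 .
\]
Equality holds throughout, so $p_c=1/3$ and $p_i=p_j=1/2$. Hence $s_c(\bp)\le1/4<p_c$. By compactness, (\ref{eq:trap}) holds for $\btau^\epsilon$ whenever $\epsilon$ is small enough. $\blacksquare$

\section{Numerical Examples}

The following single-cell examples have identical nodes and are computed in closed form.

First, consider the Pareto-optimal profile $p_k^*=1/K$ with $K\ge3$. The left side of (\ref{eq:old}) equals $(1-1/K)^{2-K}$, which is $3/2$ for $K=3$ and increases to $e$. So (\ref{eq:old}) fails for every such $K$, whereas (\ref{eq:main}) holds.

Next, let $K=3$ and $p_k^*=2/5$. The Jacobian of Algorithm 1 has eigenvalues $-1/6$, $5/6$ and $5/6$, so the CE is stable. However, $a_k=9/10$, so it is not globally attracting. The first condition in (\ref{eq:main}) is thus not a consequence of stability.

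Last, let $K=54$ with a common slope $a$. The equality $G(\bp^*)=1$ corresponds to $p_k^*=3/56$, that is, to
\[
a_0=\frac{56}3\Big(\frac{53}{56}\Big)^{53}\approx1.0086 .
\]
Algorithm 1 converges globally for $a\ge a_0$, and it has an orbit of period two for $1<a<a_0$. The second condition in (\ref{eq:main}) is thus not a consequence of the first. Since $\Lambda<54$ here, the constant in Corollary \ref{co:52} cannot be raised to $54$.

\section{Conclusion}

We have characterized the interior single-cell equilibria that conjecture-based learning reaches from every initial condition. With at least three nodes, they realize every positive point of the throughput region. With spatial reuse, the best guarantee that holds on all graphs covers the positive points of one half of the region. The analysis assumes fixed slopes, synchronous updates and exact observation of the contention measure. Noisy observations, and the globally learnable set of a given non-complete graph, remain to be studied.

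\end{document}
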